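# Sharpness of the fast learning rate of deep learning without scale invariance of activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalization error bound describes an estimator accurately only if the estimator can be as slow as the bound. In the framework of Suzuki (2018), Terada and Hirose (2019) obtained the rate $n^{-1/(1+2s)}$ for the empirical risk minimizer without scale invariance, when the kernels of the internal layers have eigenvalues $O(j^{-1/s})$. In this paper, we prove a matching lower bound for the activations that motivated their work: the sigmoid, the hyperbolic tangent and the exponential linear unit (ELU). For $s\le1/2$, their exponent cannot be improved, even if an oracle selects the widths after seeing the data. For $s>1/2$, the exact exponent is $1/2$. The result covers equal widths at any fixed depth. For ELU, it holds in a fixed input dimension and also covers all non-increasing widths and, with two internal layers, all widths. The main step is an approximation lower bound governed by the number of nodes, whereas parameter counting gives a bound governed by the number of weights.

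## 1 Introduction

Deep learning performs well in many applications, and much theoretical work seeks to explain this by bounding its generalization error. Such a bound usually balances an approximation error against the complexity of the network. It is important to know whether this balance belongs to the estimator or only to its analysis.

For the approximation error, Barron (1993) showed that $m$ nodes in one internal layer achieve squared error $O(1/m)$ for functions with a bounded integral representation. Sharp bounds for shallow networks are given by Siegel and Xu (2024). For deep networks, general lower bounds usually come from the VC dimension or metric entropy (Yarotsky, 2017; Ma and Yang, 2026). A network of width $m$ has about $m^2$ weights, so these arguments leave open whether $m$ nodes per layer can do the work of $m^2$ nodes. Going beyond counting is difficult in general. For example, depth separation for ReLU networks meets barriers from circuit complexity (Vardi and Shamir, 2020).

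For the generalization error, least squares over deep networks is nearly minimax optimal on compositional smoothness classes (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Suzuki (2018) instead assumed that the true function is an infinitely wide network, and measured each layer by the degree of freedom of its kernel (Bach, 2017). For scale invariant activations and eigenvalues $O(j^{-1/s})$, width $m$ gives, up to logarithms, the error
$$
m^{-1/s}+\frac{m^2}{n},
$$
whose minimum is of order $n^{-1/(1+2s)}$. Terada and Hirose (2019) extended this to every 1-Lipschitz activation by constraining the row sums of the weight matrices. Related upper bounds were obtained through compression by Suzuki et al. (2020). None of these three papers gives a lower bound.

In this paper, we ask: "Can a better analysis, or a better choice of the widths, make this estimator faster?" For $s\le1/2$, the answer is negative in each of the following cases.

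| Activation | Internal layers | Admissible widths | Input dimension |
|---|---|---|---|
| ELU | two | arbitrary | fixed |
| ELU | any fixed number $\ge2$ | non-increasing | fixed |
| sigmoid, tanh | any fixed number $\ge2$ | equal | $O(\log n)$ |

For each $n$, we construct one regression problem on which all admissible widths fail simultaneously. Small networks cannot approximate the true function, and large networks fit the noise.

The approximation part uses the absence of scale invariance. A smooth activation is almost linear on small perturbations, so we can linearize each node around a coarse approximation of its input. The remainder has small Gaussian width. The linearized network is built from functions determined by only a few bits per node, however many weights there are.

Section 2 fixes the notation. Section 3 gives the lower bound for the approximation error, and Section 4 gives that for the generalization error. The proofs are in the appendices.

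## 2 Preliminaries

We adopt the setting of Terada and Hirose (2019). The observations are
$$
Y_i=f^o(X_i)+\xi_i\qquad(i=1,\dots,n),
$$
where $X_i\sim P_X$ on $\mathbb R^{d_x}$ and $\xi_i\sim N(0,\sigma^2)$ are all independent, and $\sigma>0$.

Fix $L\ge3$. Layer $\ell$ is a probability space $(\mathcal T_\ell,\mathcal Q_\ell)$, with $\mathcal T_1=\{1,\dots,d_x\}$ and $\mathcal T_{L+1}=\{1\}$. Layers $2,\dots,L$ are internal. The true function is $f^o=F_L^o(\cdot,1)$, where
$$
\begin{aligned}
F_1^o(x,\tau)&=\sum_jh_1^o(\tau,j)x_j\mathcal Q_1(j)+b_1^o(\tau),\\
F_\ell^o(x,\tau)&=\int h_\ell^o(\tau,v)\,\eta(F_{\ell-1}^o(x,v))\,d\mathcal Q_\ell(v)+b_\ell^o(\tau).
\end{aligned}
$$
For $2\le\ell\le L$, let $T_\ell$ be the integral operator on $L_2(P_X)$ with kernel
$$
\mathrm k_\ell(x,x')=\int\eta(F_{\ell-1}^o(x,v))\,\eta(F_{\ell-1}^o(x',v))\,d\mathcal Q_\ell(v),
$$
and let $\mu_1^{(\ell)}\ge\mu_2^{(\ell)}\ge\cdots$ be its eigenvalues.

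Fix constants $\bar R\ge R>0$ and $R_b>0$. For widths $\mathbf m=(m_2,\dots,m_L)$, the model is
$$
\mathcal F(\mathbf m)=\bigl\{(W^{(L)}\eta(\cdot)+b^{(L)})\circ\cdots\circ(W^{(1)}x+b^{(1)}):\ \|W^{(\ell)}\|_\infty\le\bar R,\ \|b^{(\ell)}\|_{\max}\le R_b\bigr\}.
$$
Here $W^{(\ell)}\in\mathbb R^{m_{\ell+1}\times m_\ell}$, $m_1=d_x$, $m_{L+1}=1$, and $\|W\|_\infty=\max_i\sum_j|W_{ij}|$. The model of Terada and Hirose corresponds to $\bar R>2R$.

We write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$. The *mass* of a linear combination is the sum of the absolute values of its coefficients.

## 3 Lower bound for the finite approximation error

We work under the following assumptions.

**Assumption 1.** For all $\ell$ and $\tau$, $\|h_\ell^o(\tau,\cdot)\|_{L_2(\mathcal Q_\ell)}\le R$ and $|b_\ell^o(\tau)|\le R_b$.

**Assumption 2.** The activation $\eta$ is the sigmoid $1/(1+e^{-u})$, the hyperbolic tangent, or ELU (Clevert et al., 2016), which equals $u$ for $u\ge0$ and $e^u-1$ for $u<0$.

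In each case, $\eta$ and $\eta'$ are 1-Lipschitz, $\eta'(0)>0$, and $|\eta(0)|\le1/2$.

**Assumption 3.** The support of $P_X$ lies in $[-1,1]^{d_x}$, and $\mu_j^{(\ell)}\le j^{-1/s}$ for all $j$ and $\ell$.

Let $\mathcal P_s$ be the set of pairs $(P_X,f^o)$ satisfying these assumptions. For $s<1$ and $\bar R>2R$, the approximation theorem of Terada and Hirose gives squared error $O((m/\log m)^{-1/s})$ on $\mathcal P_s$ when all widths equal $m$.

Our true functions will be finite networks. Call a finite network *regular* if its biases are bounded by $R_b$ and each weight matrix satisfies
$$
\|W\|_*:=\sum_j\max_i|W_{ij}|\le R.
$$
A regular network satisfies Assumption 1: take $\mathcal Q_\ell(j)$ proportional to $\max_i|W_{ij}^{(\ell)}|$, and set $h_\ell^o(i,j)=W_{ij}^{(\ell)}/\mathcal Q_\ell(j)$, with $0/0=0$.

We next set up the construction. Fix a small $\gamma>0$ and put $\kappa=n^\gamma$.

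- For ELU, let $p$ be a prime in $[\kappa/2,\kappa]$ and let $t=1/\kappa$.
- For the sigmoid and tanh, let $p=2$ and $t=200(L+6)/\gamma$, and suppose that $R,R_b\ge2t$.

Let $d$ be the least integer with $p^d\ge n^{10(L+6)}$, and put $k=dp^3$. Thus $d$ is bounded for ELU and is $O(\log n)$ otherwise.

Throughout, $n$ is sufficiently large. Constants $C$ may depend on all fixed parameters, including $\gamma$, but not on the widths. The exponents $c_1,c_2,c_3$, and exponents written as $O(1)$, depend only on $L$ and $s$.

Identify $\mathbb Z_p$ with $\{0,\dots,p-1\}$. Let $\nu$ be the uniform distribution on
$$
\mathcal X=\{(y,z,z',z'')/p:\ y,z,z',z''\in\mathbb Z_p^d\}\subset[0,1]^{4d}.
$$
Put $\Phi_i=z_i+z_i'z_i''$, computed in the integers, and $\operatorname{cas}u=\cos(2\pi u/p)+\sin(2\pi u/p)$. For $a,b\in\mathbb Z_p^d$, define
$$
G_a=\operatorname{cas}(a\cdot\Phi),\qquad\phi_b=\operatorname{cas}(b\cdot y).
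$$
The products $G_a\phi_b$ are orthonormal in $L_2(\nu)$, since $y$ and $\Phi\bmod p$ are independent and uniform. For nonempty $A,B\subset\mathbb Z_p^d$ and independent uniform signs $\epsilon_{ab}$, let
$$
K=|A||B|,\qquad\Psi_\epsilon=K^{-1/2}\sum_{a\in A,\,b\in B}\epsilon_{ab}G_a\phi_b.
$$
The first lemma realizes a small multiple of $\Psi_\epsilon$. It supplies both the true functions and the networks that fit the noise.

**Lemma 1.** *There is $c_1\ge3$ such that the following holds with $\rho_0=\kappa^{-c_1}$. For $0<\rho\le\rho_0$ and $\alpha=\rho/\sqrt K$, there is a network $f_\epsilon$ in the model, with widths at most $(Ck|B|,Ck|A|,1,\dots,1)$, such that*
$$
\mathbb E_\epsilon\bigl(f_\epsilon(x)/\alpha-\Psi_\epsilon(x)\bigr)^2\le C\kappa^{-2}\qquad(x\in\mathcal X).\tag{1}
$$
*It is regular if $A=\{0\}$ or $\eta$ is ELU. For ELU, its biases and the norms $\|W^{(\ell)}\|_*$, $\ell\le3$, are $o(1)$.*

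*Proof.* See Appendix A.

The second lemma describes every network in the model. Write $u_v$ for the input to the activation at node $v$, and put $\zeta(u)=\eta(u)-u\eta'(u)$. The Gaussian width of a class $\mathcal G$ is $w(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\langle Z,g\rangle|$, where $Z$ is a standard Gaussian vector in $L_2(\nu)$. Set $\delta=n^{-2}$.

**Lemma 2.** *There are a uniformly bounded finite class $\mathcal N$ and a class $\mathcal E$, both independent of the widths, with*
$$
\log|\mathcal N|\le\kappa^{O(1)},\qquad w(\mathcal E)=o(\rho_0),
$$
*and with the following property. For any $g\in\mathcal F(\mathbf m)$ and $|c|\le1$, we can assign some $\bar u_v\in\mathcal N$ to each internal node so that, on $\mathcal X$,*
$$
g+c=g^{\rm lin}+g^{\rm rem},\qquad g^{\rm rem}\in\mathcal E.
$$
*Here $g^{\rm lin}$ is a combination of mass at most $C$ of terms $D$ and $D\eta(u_v)$, with $v$ in layer 2. Each $D$ is a possibly empty product of factors $\eta'(\bar u_{v'})$ or $\zeta(\bar u_{v'})$, with at most one factor from each of the layers $3,\dots,L$. Moreover, $|u_v-\bar u_v|\le\delta$ in layer 2.*

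*Proof.* See Appendix B.

Fix $c_2$ such that
$$
H:=\lceil\kappa^{c_2}\rceil\ge\max\{\log|\mathcal N|,\ \kappa/\rho_0,\ \kappa k\}.
$$
By decreasing $\gamma$, we can make $H$ an arbitrarily small power of $n$. In particular, we assume $H^5\le n$.

**Proposition 3.** *Let $M_2,M_3$ be positive integers with $K=M_2M_3\le n$. In each case below, there is a regular network $f$ with widths at most $(HM_2,HM_3,1,\dots,1)$ such that $f(0)=0$, $\|f\|_\nu^2\le1/K$, and*
$$
\|g-f\|_\nu^2\ge\frac1{H^2K}
$$
*for every $g\in\mathcal F(\mathbf m)$ and every $\mathbf m$ satisfying the stated condition.*

*(a) $M_3=1$. The condition is $\max_{2\le\ell\le L}m_\ell\le M_2/H^2$.*

*(b) $\eta$ is ELU and $M_2=1$. The condition is $\max_{3\le\ell\le L}m_\ell\le M_3/H^2$.*

*(c) $\eta$ is ELU and $L=3$. The condition is $m_2\le M_2/H^2$ and $m_3\le K/H^3$.*

*Proof.* See Appendix C.

Placing these networks on an event of small probability produces the required eigenvalue decay.

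**Theorem 4 (Approximation error lower bound).** *Let $s\in(0,1]$ and $\varepsilon>0$. There are constants $d_0,R_0$, depending only on $L,s,\varepsilon$, such that the following holds. For the sigmoid and tanh, suppose that $R,R_b\ge R_0$. For every sufficiently large $m$, there is $(P_X,f^o)\in\mathcal P_s$ satisfying*
$$
\inf_{g\in\mathcal F(\mathbf m)}\|g-f^o\|_{L_2(P_X)}^2\ge m^{-1/s-\varepsilon}
\qquad\text{whenever }m_2,\dots,m_L\le m.
$$
*The dimension satisfies $d_x\le d_0\log m$. For ELU, $d_x\le d_0$, and no restriction on $m_2$ is needed.*

*Proof.* See Appendix D.

Thus the exponent in the approximation theorem of Terada and Hirose is optimal. Their approximator samples nodes of the true network, whereas our lower bound allows arbitrary nodes. The true function here has only $m^{1+O(\gamma)}$ weights, yet it cannot be approximated by the model with about $m^2$ weights.

## 4 Exact convergence exponent of the empirical risk minimizer

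Let $\hat f_{\mathbf m}$ be any minimizer of $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F(\mathbf m)$. We call $\mathbf m$ *admissible* in the following cases:

1. $\eta$ is the sigmoid or tanh, and $m_2=\dots=m_L$.
2. $\eta$ is ELU, $L\ge4$, and $m_2\ge\dots\ge m_L$.
3. $\eta$ is ELU, $L=3$, and $m_2,m_3$ are arbitrary.

The third case requires one more approximation bound, for a narrow layer followed by an arbitrarily wide one.

**Proposition 5.** *Let $\eta$ be ELU, let $L=3$, and let $M_2$ be an integer with $H^3\le M_2\le n$. There are a distribution $\nu'$ on a unit cube of bounded dimension and a regular network $f$ with widths at most $(HM_2,H)$ such that $f(0)=0$, $\|f\|_{\nu'}\le1/M_2$, and*
$$
\|g-f\|_{\nu'}\ge\frac1{H^4M_2}
$$
*for all $g\in\mathcal F(m_2,m_3)$ with $m_2\le M_2/H^3$ and any $m_3$. All biases and norms $\|W^{(\ell)}\|_*$ of $f$ are $o(1)$.*

*Proof.* See Appendix E.

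We can now state the main result. Write $\bar s=\min\{s,1/2\}$.

**Theorem 6 (Generalization error lower bound).** *Let $s\in(0,1)$ and $\varepsilon>0$. There are constants $d_0,R_0$, depending only on $L,s,\varepsilon$, such that the following holds. For the sigmoid and tanh, suppose that $R,R_b\ge R_0$. For every sufficiently large $n$, there is $(P_X,f^o)\in\mathcal P_s$ such that, with probability tending to one,*
$$
\|\hat f_{\mathbf m}-f^o\|_{L_2(P_X)}^2\ge n^{-\frac1{1+2\bar s}-\varepsilon}\tag{2}
$$
*simultaneously for all admissible $\mathbf m$ and all minimizers $\hat f_{\mathbf m}$. The dimension satisfies $d_x\le d_0$ for ELU and $d_x\le d_0\log n$ otherwise.*

*Proof.* See Appendix F.

Larger dimensions are covered by adding zero coordinates. Since (2) is simultaneous in $\mathbf m$, it applies to widths selected by cross-validation, by estimated degrees of freedom, or with knowledge of $f^o$.

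We compare (2) with the known upper bounds, taking $\bar R>2R$ and $d_x=O(\log n)$. For $s\le1/2$, the main theorem of Terada and Hirose, with equal widths of order $n^{s/(1+2s)}\log n$, gives
$$
\|\hat f_{\mathbf m}-f^o\|_{L_2(P_X)}^2=O_p\bigl(n^{-1/(1+2s)}\log^3n\bigr)
$$
uniformly over $\mathcal P_s$. For $s>1/2$, take all widths equal to $n$. The squared approximation error is then $O(n^{-1/2})$. The norm-based argument of Bartlett and Mendelson (2002), namely symmetrization and contraction applied with (4) below, bounds the estimation error by $O_p(\sqrt{\log(2d_x)/n})$.

Hence the exact worst-case exponent, under the best admissible widths, is
$$
\max\Bigl\{\frac1{1+2s},\ \frac12\Bigr\}.
$$
In particular, the exponent of the rate $n^{-3/5}$ that Terada and Hirose obtain for $s=1/3$ cannot be increased. Their exponent is improvable only when their rate is slower than $n^{-1/2}$.

## 5 Conclusion

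We have shown that the bias-variance trade-off of Terada and Hirose (2019) is a property of their estimator. For the sigmoid, tanh and ELU, their approximation exponent is optimal. For $s\le1/2$, their generalization exponent is also optimal over all admissible widths.

Theorem 6 concerns the empirical risk minimizer and is not a minimax lower bound. As usual for worst-case bounds, the hard problem depends on $n$. We have not treated arbitrary widths beyond the case of ELU with two internal layers. The proof also leaves ReLU open, because a nonlinear scale invariant activation does not become linear at small scales.

## Appendix A. Proof of Lemma 1

**Step 1 (interpolation).** We use the Fourier method for interpolation matrices (see Narcowich and Ward, 1991). The odd part $\eta_o(u)=(\eta(u)-\eta(-u))/2$ satisfies
$$
\eta_o'(u)=c_0+\int_0^\infty\varphi(\omega)\cos(\omega u)\,d\omega,
$$
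with the following classical transforms.

| | sigmoid | tanh | ELU |
|---|---|---|---|
| $c_0$ | $0$ | $0$ | $1/2$ |
| $\varphi(\omega)$ | $\omega/\sinh(\pi\omega)$ | $\omega/\sinh(\pi\omega/2)$ | $1/(\pi(1+\omega^2))$ |

In each case, $\varphi$ is positive and decreasing, with integral at most one.

For an integer $q\ge1$ and $0<\tau\le1$, put $V(q,\tau)=(q+1)/\varphi(\pi/\tau)$. We claim that every $\Gamma:\{0,\dots,q\}\to[-1,1]$ has both of the following representations.

(i) $\Gamma(u)=\sum_{j=0}^q\lambda_j\eta_o'(\tau(u-j))$, with mass at most $V(q,\tau)$.

(ii) $\Gamma$ is a combination of mass at most $2V(q,\tau)^2$ of $4(q+1)$ nodes $\eta(\pm\tau u+b_0)$, with $|b_0|\le2q\tau$.

Indeed, for real $\lambda$,
$$
\sum_{j,l}\lambda_j\lambda_l\eta_o'(\tau(j-l))
\ge\varphi(\pi/\tau)\int_0^{\pi/\tau}\Bigl|\sum_j\lambda_je^{\mathrm ij\tau\omega}\Bigr|^2d\omega
\ge\varphi(\pi/\tau)\|\lambda\|_2^2.
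$$
Inverting this matrix and applying the Cauchy–Schwarz inequality proves (i).

For (ii), put $\tau'=1/V(q,\tau)$. We have $\tau'\le\tau$, since $\varphi(\omega)\le1/\omega$. Replace $\eta_o'(u)$ by
$$
\frac{\eta_o(u+\tau')-\eta_o(u-\tau')}{2\tau'}.
$$
Each matrix entry changes by at most $\tau'/2$, so the smallest singular value remains at least $\varphi(\pi/\tau)/2$. Each quotient consists of four nodes and has mass $V(q,\tau)$. This proves (ii).

**Step 2 (layer 2).** Write
$$
\Phi_i=z_i+\tfrac12\bigl\{(z_i'+z_i'')^2-z_i'^2-z_i''^2\bigr\}.
$$
Apply (ii) to the four terms, with $q=2p$ and spacing $\min\{1,t/(2p)\}$. This represents each $\Phi_i$ exactly by $O(p)$ nodes whose row sums are at most $t$ and whose biases are at most $2t$. Let $V_0\ge1$ bound the mass. For ELU, $V_0\le\kappa^{O(1)}$. For the other activations, $V_0$ is an absolute constant.

Put $\tau=t/(kV_0)\le1$ and $V=V(k,\tau)$. Then $V\le\kappa^{O(1)}$. For ELU, this follows from the formula for $\varphi$. For the others, it follows from $V\le(k+1)\exp(\pi^2V_0k/t)$ and $e^{k/t}\le\kappa$. Choose $c_1$ so that
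$$
\rho_0\le\kappa^{-3}V^{-4}.
$$

Both $b\cdot y$ and $a\cdot\Phi$ lie in $\{0,\dots,k\}$. By (ii), each $\phi_b$ is a combination of $4(k+1)$ nodes with mass at most $3V^2$. These nodes have biases at most $2t$, and weights at most $\tau p^2\le t/d$ on each $y$-coordinate.

Layer 2 consists of the nodes for the $\phi_b$, $b\in B$, and those for the $\Phi_i$. The latter are omitted if $A=\{0\}$. Thus $\|W^{(1)}\|_\infty\le t$ in all cases. Also, $\|W^{(1)}\|_*\le t$ if $A=\{0\}$, and $\|W^{(1)}\|_*\le4dt=o(1)$ for ELU.

**Step 3 (layer 3).** By (i), $\operatorname{cas}u=\sum_{j=0}^k\lambda_j\eta_o'(\tau(u-j))$ on $\{0,\dots,k\}$, with mass at most $2V$. Put
$$
R_1=\min\{R,R_b\},\quad C_L=(R_1\eta'(0))^{L-3},\quad\beta=\sqrt{\rho/C_L},\quad r_a=\frac1{|B|}\sum_{b\in B}\epsilon_{ab}\phi_b.
$$
Then $\beta V^2\le1/\kappa$. Define
$$
\tilde f=\frac\beta{2|A|}\sum_{a\in A}\sum_{j=0}^k\lambda_j
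\Bigl\{\eta_o\bigl(\tau(a\cdot\Phi-j)+\beta r_a\bigr)-\eta_o\bigl(\tau(a\cdot\Phi-j)-\beta r_a\bigr)\Bigr\}.
$$
This uses $4(k+1)|A|$ nodes with biases at most $t$, and
$$
\|W^{(2)}\|_*\le\tau dpV_0+3\beta V^2\le t+3/\kappa,\qquad\|W^{(3)}\|_*\le2\beta V\le2/\kappa.
$$
Taylor's formula gives
$$
\tilde f=\frac{\beta^2}{|A|}\sum_a(G_ar_a+\Delta_a),\qquad|\Delta_a|\le\beta Vr_a^2.
$$
At a fixed $x$, the $\Delta_a$ are independent. They are centered because $\Delta_a$ is odd in $r_a$. Since $r_a^2\le2$ and $\mathbb Er_a^2\le2/|B|$, we obtain
$$
\mathbb E_\epsilon\bigl(\sqrt K\,\tilde f(x)/\beta^2-\Psi_\epsilon(x)\bigr)^2\le4\kappa^{-2}.
$$
Also, $|\tilde f|\le3\beta^2V\le3/\kappa$ on $\mathcal X$.

**Step 4 (the remaining layers).** Apply $u\mapsto R_1(\eta(u)-\eta(0))$ a further $L-3$ times. The resulting network satisfies $f_\epsilon=C_L\tilde f\,(1+O(1/\kappa))$ on $\mathcal X$. Since $\mathbb E\Psi_\epsilon(x)^2\le4$, this proves (1). ∎

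## Appendix B. Proof of Lemma 2

Let $\Lambda=\bar R+R_b$, and define
$$
\mathcal U_2=\Lambda\operatorname{absconv}\{1,x_1,\dots,x_{d_x}\},\qquad
\mathcal U_{\ell+1}=\Lambda\operatorname{absconv}\bigl(\{1\}\cup\eta(\mathcal U_\ell)\bigr).
$$
The class $\mathcal U=\bigcup_{\ell=2}^{L+1}\mathcal U_\ell$ is uniformly bounded. It contains all node inputs and network outputs, for all widths. Steps 1 and 2 are standard (Bartlett, 1998; Bartlett and Mendelson, 2002).

**Step 1 (Gaussian width).** Let $F$ be $\lambda$-Lipschitz and bounded by $\lambda$ on a subset of $\mathbb R^j$. Consider all $F(g_1,\dots,g_j)$ with $g_i\in\mathcal G$ and $(g_1,\dots,g_j)$ taking values in that subset. The Sudakov–Fernique comparison with $\lambda\sum_i\langle Z_i,g_i\rangle$, for independent $Z_i$, gives
$$
w(\{F(g_1,\dots,g_j)\})\le2j\lambda\,w(\mathcal G)+\lambda.\tag{3}
$$
Taking the absolutely convex hull preserves $w$. Induction on the layers therefore yields
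$$
w(\mathcal U)\le C\sqrt{\log(2d_x)}.\tag{4}
$$
This holds with $\nu$ replaced by any finitely supported distribution on $[-1,1]^{d_x}$.

**Step 2 (the net).** Put $\theta=\rho_0/\kappa$. Since $\log|\mathcal X|=O(\log n)$, random sampling and Hoeffding's inequality approximate any convex combination of bounded functions, within $\theta/C$ on $\mathcal X$, by an average of $O(\theta^{-2}\log n)$ of them. Applying this in each layer gives a uniform $\theta$-net of $\mathcal U$, which we may take inside $\mathcal U$, with logarithmic size at most
$$
(C\theta^{-2}\log n)^L\log(8d).
$$
Add a $\delta$-net of $\mathcal U_2$, of logarithmic size $O(d\log n)$, and call the union $\mathcal N$. Let $\bar u_v$ be a member of $\mathcal N$ nearest to $u_v$ in the uniform norm on $\mathcal X$.

**Step 3 (linearization).** Define $E$ by
$$
\eta(u)=\zeta(\bar u)+\eta'(\bar u)u+E(\bar u,u).
$$
Substitute this identity at each node of layer $L$. Expand $u_v$ in the middle term as a combination of the preceding nodes, and repeat down to layer 3. Each step multiplies the total mass by at most a constant.

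The terms without $E$, together with $c$, form $g^{\rm lin}$. The other terms form a combination of mass at most $C$ of functions
$$
\eta'(u_1)\cdots\eta'(u_j)\,E(\bar u,u),\qquad j\le L,\quad u_i,\bar u,u\in\mathcal U,\quad|u-\bar u|\le\theta.\tag{5}
$$
Let $\mathcal E$ be the class of all such combinations.

On the convex strip $|u-\bar u|\le\theta$, we have $|E|\le\theta^2/2$. The partial derivatives of $E$ are $\eta'(u)-\eta'(\bar u)$ and $-\eta''(\bar u)(u-\bar u)$ almost everywhere, and both are bounded by $\theta$. Hence (5) is bounded by $C\theta$ and is $C\theta$-Lipschitz in all its arguments. By (3) and (4),
$$
w(\mathcal E)\le C\theta\sqrt{\log(8d)}=o(\rho_0).\qquad∎
$$

## Appendix C. Proof of Proposition 3

For $\mathcal S\subset\mathcal N$, let $\mathcal D(\mathcal S)$ consist of the products of at most $L$ factors $\eta(u)$, $\eta'(u)$ or $\zeta(u)$ with $u\in\mathcal S$, including the empty product. These functions are bounded by $C$, and there are at most $(3|\mathcal S|+1)^L$ of them.

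Write $\mathbf z=(z,z',z'')$. We say that $D$ *sees* $b$ if $\|\mathbb E_y[D\phi_b]\|_\nu>\delta$. We say that $D$ *detects* $a$ if
$$
\mathbb E_y\bigl|\mathbb E_{\mathbf z}[DG_ae^{\mathrm i\omega\cdot\mathbf z}]\bigr|>\delta\quad\text{for some }\omega\in\mathbb R^{3d}.
$$
These definitions have the following consequences.

(I) If $D$ does not see $b$, then $|\langle D,G_a\phi_b\rangle|\le\delta$ for every $a$.

(II) If $D$ does not detect $a$, then $|\langle D,G_a\phi_b\rangle|$ and $|\langle D\eta(u),G_a\phi_b\rangle|$ are at most $C\delta$ for every $b$ and every $u\in\mathcal U_2$.

The first is the Cauchy–Schwarz inequality. For the second, extend $\eta$ from the bounded range of $\mathcal U_2$ to a periodic Lipschitz function. Its Fourier series converges absolutely. Since $u$ is affine, each exponential in that series is a unimodular function of $y$ times some $e^{\mathrm i\omega\cdot\mathbf z}$.

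**Step 1 (one function).** We show that a fixed $D$ sees or detects at most a fraction $Cn^{-L-4}$ of $\mathbb Z_p^d$. By Parseval's identity, it sees at most $C\delta^{-2}$ elements, which suffices.

For detection we use Lindsey's inner product estimate, as in Hajnal et al. (1993). Let $\chi_a=\exp(2\pi\mathrm i\,a\cdot\Phi/p)$. Let $\Omega$ be the set of $a$ for which
$$
\operatorname{Re}\mathbb E[D\chi_aU_a]\ge\delta/2
$$
for some $U_a$ that is a unimodular function of $y$ times $e^{\mathrm i\omega_a\cdot\mathbf z}$. Since $G_a=\frac{1-\mathrm i}2\chi_a+\frac{1+\mathrm i}2\chi_{-a}$, every detected $a$ lies in $\Omega\cup(-\Omega)$.

The inner product of $\chi_aU_a$ and $\chi_{a'}U_{a'}$ factors over $y$ and the triples $(z_i,z_i',z_i'')$. Each factor has modulus at most one. If $a_i\ne a_i'$, the $i$-th factor has modulus at most $p^{-1/2}$, because the matrix $(e^{2\pi\mathrm i(a_i-a_i')jl/p})_{j,l}$ has operator norm $\sqrt p$. Averaging over $\Omega$ and applying the Cauchy–Schwarz inequality gives
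$$
\Bigl(\frac{\delta|\Omega|}{2p^d}\Bigr)^2
\le C\Bigl\|p^{-d}\sum_{a\in\Omega}\chi_aU_a\Bigr\|_\nu^2
\le C\bigl\{p^{-1}+(1-p^{-1})p^{-1/2}\bigr\}^d
\le Cp^{-d/5}.
$$
The last inequality is checked directly for $p=2,3$. For $p\ge5$, it follows from $p^{-4/5}+p^{-3/10}<1$. Thus $|\Omega|/p^d\le Cn^{-L-4}$.

**Step 2 (choice of the frequencies).** We claim that there are sets $A,B$ of any prescribed sizes at most $n$ such that, for every nonempty $\mathcal S\subset\mathcal N$,
$$
\begin{gathered}
\text{the members of }\mathcal D(\mathcal S)\text{ together detect at most }H|\mathcal S|\text{ elements of }A\\
\text{and see at most }H|\mathcal S|\text{ elements of }B.
\end{gathered}\tag{6}
$$
Draw the elements independently and uniformly. Those of each set are distinct with probability $1-o(1)$. It suffices to consider $j=|\mathcal S|\le n$.

By Step 1, a given draw is seen or detected by some member of $\mathcal D(\mathcal S)$ with probability at most $C(4n)^Ln^{-L-4}\le n^{-3}$. The probability that this happens for $jH$ draws of one set is at most $\binom n{jH}n^{-3jH}\le n^{-2jH}$. There are at most $e^{jH}$ choices of $\mathcal S$, and $\sum_{j\ge1}(e/n^2)^{jH}=o(1)$. This proves the claim.

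Take $|A|=M_3$ and $|B|=M_2$. In case (a), replace $A$ by $\{0\}$. In case (b), replace $B$ by $\{0\}$.

**Step 3 (the linearized part).** We show that, uniformly over the networks in question,
$$
|\langle g^{\rm lin},G_a\phi_b\rangle|\le C\delta\quad\text{for all but }LK/H\text{ pairs }(a,b)\in A\times B.\tag{7}
$$

In case (a), let $\mathcal S$ consist of all the $\bar u_v$. Each term of $g^{\rm lin}$ is within $C\delta$ of a member of $\mathcal D(\mathcal S)$. Now apply (I) and (6).

In case (b), let $\mathcal S$ consist of the $\bar u_v$ in layers $3,\dots,L$, and apply (II) and (6).

In case (c), let $n_a$ count the nodes $v$ of layer 3 for which a member of $\mathcal D(\{\bar u_v\})$ detects $a$. Applying (6) to singletons gives $\sum_an_a\le Hm_3$. Let $\mathcal S_a$ consist of the $\bar u_v$ of these $n_a$ nodes and of all nodes of layer 2.

For this $a$, terms involving any other node of layer 3 are controlled by (II). The remaining terms are within $C\delta$ of members of $\mathcal D(\mathcal S_a)$, so (I) controls them unless one of these members sees $b$. The number of exceptional pairs is therefore at most
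$$
\sum_{a\in A}H(m_2+n_a)\le Hm_2M_3+H^2m_3\le2K/H.
$$

**Step 4 (choice of the signs).** Take $\rho=\rho_0$ in Lemma 1. Let $[\,\cdot\,]$ denote truncation to $[-\rho_0/K,\rho_0/K]$, and put
$$
\Theta(g)=\sum_{a,b}\epsilon_{ab}\bigl[\langle g,G_a\phi_b\rangle\bigr].
$$
This functional is $\sqrt K$-Lipschitz on $L_2(\nu)$, and $\Theta(\alpha\Psi_\epsilon)=\rho_0$.

By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), removing the truncation from the expected supremum costs at most a factor two. Replacing the signs by Gaussians costs at most $\sqrt{\pi/2}$. Hence
$$
\mathbb E\sup_{\mathcal E}|\Theta|\le\sqrt{2\pi}\,w(\mathcal E)=o(\rho_0).
$$
By Markov's inequality and (1), we can fix signs such that
$$
\sup_{\mathcal E}|\Theta|\le\rho_0/4,\qquad
\|f_\epsilon-\alpha\Psi_\epsilon\|_\nu\le\alpha/4,\qquad
|f_\epsilon(0)|\le\kappa\alpha/2.
$$
Put $c=f_\epsilon(0)=o(1)$ and $f=f_\epsilon-c$. The output bias of $f_\epsilon$ is at most $R_b/2$ in absolute value, so $f$ is regular. Also $f(0)=0$ and $\|f\|_\nu\le\kappa\alpha\le K^{-1/2}$.

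By (7),
$$
\Theta(g+c)\le\Theta(g^{\rm rem})+CK\delta+2L\rho_0/H\le\rho_0/2.
$$
It follows that $\|g+c-\alpha\Psi_\epsilon\|_\nu\ge\alpha/2$. Therefore $\|g-f\|_\nu\ge\alpha/4\ge1/(H\sqrt K)$. ∎

## Appendix D. Proof of Theorem 4

We verify the eigenvalue condition in a form that also serves for Theorem 6.

Let $f_1,\dots,f_J$ be networks from Proposition 3 or 5, with input distributions $\nu_j$ and widths at most $\bar m_j$. Suppose either that $J=1$, or that $J$ is bounded, $L=3$ and $\eta$ is ELU. Give these networks disjoint blocks of input coordinates, and add a block numbered $0$ carrying any distribution $\nu_0$ on a unit cube. Extend each $\nu_j$ by zeros in the other blocks. For a probability vector $(\pi_0,\dots,\pi_J)$, set
$$
P_X=\sum_{j=0}^J\pi_j\nu_j,\qquad f^o=\sum_{j=1}^Jf_j.\tag{8}
$$
Since $f_j(0)=0$, we have $f^o=f_j$ on the support of $\nu_j$ for $j\ge1$, and $f^o=0$ on the support of $\nu_0$.

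**Lemma 7.** *If $\pi_j\le\bar m_j^{1-1/s}/H$ for all $j\ge1$, then $(P_X,f^o)\in\mathcal P_s$.*

*Proof.* The network $f^o$ is regular. For $J>1$, this holds because the norms and biases of its summands are $o(1)$. All node outputs are bounded by one, so $\mu_1^{(\ell)}\le1$.

Identify each node $v$ with its output function. Then $T_\ell=\sum_v\mathcal Q_\ell(v)\,v\otimes v$. Let $T'$ be the same sum with $v-v(0)$ in place of $v$. The two quadratic forms agree on functions orthogonal to the constants. By the min-max principle, $\mu_{i+1}^{(\ell)}\le\mu_i(T')$.

The part of $T'$ belonging to block $j$ has rank at most $\bar m_j$ and trace at most $4\pi_j$. The blocks with $\bar m_j\le i/(2J)$ have total rank at most $i/2$. The others have total trace at most $Ci^{1-1/s}/H$. Thus
$$
\mu_i(T')\le Ci^{-1/s}/H\le(i+1)^{-1/s}.\qquad∎
$$

To prove Theorem 4, set $n=m^2$. For the sigmoid and tanh, use Proposition 3(a) with $M_2=H^2m$. For ELU, use Proposition 3(b) with $M_3=H^2m$. In (8), take $J=1$, let $\nu_0$ be the point mass at zero, and put $\pi_1=(H^3m)^{1-1/s}/H$. The squared approximation error is at least
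$$
\frac{\pi_1}{H^4m}=m^{-1/s}H^{-2-3/s}.
$$
Choosing $\gamma$ sufficiently small proves the theorem. ∎

## Appendix E. Proof of Proposition 5

**Step 1 (the true function).** Let $P=p^j$ be the largest power of $p$ not exceeding $M_2$, so that $P\ge M_2/H$. Fix an odd integer $r\ge\max\{3,4/\gamma\}$. Let $\nu'$ be the law of $(y^{(1)},\dots,y^{(r)})/p$, where the $y^{(i)}$ are independent and uniform on $\mathbb Z_p^j$.

Choose independent uniformly random functions $S_i:\mathbb Z_p^j\to\{-1,1\}$, and put $\Psi=\prod_iS_i(y^{(i)})$. Each $S_i$ is a combination of mass at most $\sqrt P$ of the $P$ orthonormal functions $\operatorname{cas}(b\cdot y^{(i)})$. By Step 2 of Appendix A, it is therefore a combination of $4(k+1)P$ nodes with mass at most $3V^2\sqrt P$.

Let $\beta=1/(H\sqrt P)$, and define
$$
f_0=\frac1{2^rH}\sum_{\epsilon\in\{-1,1\}^r}\epsilon_1\cdots\epsilon_r\,\eta\Bigl(\beta\sum_i\epsilon_iS_i\Bigr).
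$$
Its three weight matrices have $\|\cdot\|_*$-norms at most $rt$, $3rV^2/H$ and $1/H$. These and the biases are $o(1)$, and the widths are as claimed.

The substitution $\epsilon_i\mapsto\epsilon_iS_i$ gives $f_0=\Delta\Psi/H$, where $\Delta=\mathbb E[\epsilon_1\cdots\epsilon_r\,\eta(\beta\sum_i\epsilon_i)]$. The even and linear parts of $\eta$ do not contribute to $\Delta$. The integral representation of $\eta_o$ then gives
$$
|\Delta|=\int_0^\infty\frac{\varphi(\omega)}\omega\sin^r(\beta\omega)\,d\omega
=\frac{\beta^2}\pi\int_0^\infty\frac{\sin^ru}{u(\beta^2+u^2)}\,du\asymp\beta^2.
$$
Indeed, the last integral tends to $\int_0^\infty u^{-3}\sin^ru\,du$. This is positive, as seen by pairing consecutive intervals of length $\pi$.

Put $f=f_0-f_0(0)$. Then $\|f\|_{\nu'}\le C/(H^3P)\le1/M_2$.

**Step 2 (correlation with the model).** Let $\mathcal V$ consist of the constant $1$ and all possible outputs of a single node of layer 3 when $m_2\le M_2/H^3$. Such an output depends in a Lipschitz way on $O(M_2/H^3)$ bounded parameters. Hence $\mathcal V$ has a uniform $\delta$-net of size at most $e^q$, where
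$$
2\le q=CM_2H^{-3}\log n\le P/H.
$$

For fixed $v\in\mathcal V$, the variable $\langle v,\Psi\rangle$ is a multilinear polynomial of degree $r$ in independent signs, with $L_2$-norm at most $CP^{-r/2}$. Bonami's (1970) inequality bounds its $L_q$-norm by $(q-1)^{r/2}$ times its $L_2$-norm. Taking the maximum over the net gives
$$
\mathbb E\sup_{v\in\mathcal V}|\langle v,\Psi\rangle|\le\delta+C(q/P)^{r/2}\le C\delta.
$$
Fix functions $S_i$ for which the supremum is at most $C\delta$.

For any $m_3$, the function $g+f_0(0)$ is a combination of members of $\mathcal V$ with mass at most $C$. Therefore
$$
\|g-f\|_{\nu'}\ge|\langle g+f_0(0)-f_0,\Psi\rangle|\ge\frac{|\Delta|}H-C\delta\ge\frac1{H^4M_2}.\qquad∎
$$

## Appendix F. Proof of Theorem 6

Since $\mathcal P_{1/2}\subset\mathcal P_s$ for $s>1/2$, we may assume $s\le1/2$. Put $M=n^{s/(1+2s)}$. Then
$$
M^2\le\sqrt n,\qquad M^{-1/s}=M^2/n=n^{-1/(1+2s)}.
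$$
We take $\gamma$ small enough that each power $H^{O(1)}$ below is at most $M^{1/10}$. Let $N=p^{j_0}$ be the largest power of $p$ not exceeding $M^2/H^3$, so that $N\ge M^2/H^4$.

Call $\mathbf m$ *large* if $m_2,m_3\ge H$ and $m_2m_3\ge M^2$.

**Step 1 (models that are not large).** We choose a bounded number of networks $f_j$ so that every admissible model that is not large fails to approximate one of them.

For the sigmoid and tanh, such a model has common width below $M$. Use Proposition 3(a) with $M_2=\lceil H^2M\rceil$.

For ELU with $L\ge4$, it has $m_3,\dots,m_L<M$. Use Proposition 3(b) with $M_3=\lceil H^2M\rceil$.

For ELU with $L=3$, use all the following networks.

- For $m_3<M$, use Proposition 3(b) as above.
- For $m_2\le M^{2/3}$, use Proposition 5 with $M_2=\lceil H^3M^{2/3}\rceil$.
- In the remaining case, $M^{2/3}<m_2<M$ and $m_3<M^2/m_2$. There is a number $u=H^iM^{2/3}\le M$, with $i\ge0$ an integer, such that $u<m_2\le Hu$. Use Proposition 3(c) with
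$$
M_2=\lceil H^3u\rceil,\qquad M_3=\lceil M^2/u^2\rceil\le M_2.
$$
It applies because $m_2\le M_2/H^2$ and $m_3<M^2/u\le M_2M_3/H^3$.

There are $J\le1/\gamma+3$ networks. Let $\lambda_j$ be the stated upper bound on $\|f_j\|_{\nu_j}^2$, namely $1/K$ or $M_2^{-2}$. The corresponding squared approximation error is at least $\lambda_j/H^8$. In every case,
$$
\lambda_j\ge M^{-4/3}H^{-O(1)},\qquad
\bar m_j^{1-1/s}\lambda_j\ge M^{-1/s}H^{-O(1)}.\tag{9}
$$
To check the second inequality, ignore powers of $H$. Its left side is $M^{-1/s}$ in cases (a) and (b). It is $M^{-2(1+1/s)/3}$ for Proposition 5, and $u^{2-1/s}M^{-2}$ in case (c). The last two quantities are at least $M^{-1/s}$ because $s\le1/2$ and $u\le M$.

Put $\lambda=M^{-1/s}H^{-c_3}$ and $\pi_j=\lambda/\lambda_j$ for $j\ge1$. By (9), we can choose $c_3\ge5$ so that Lemma 7 applies to (8). With $\bar\pi=\sum_{j\ge1}\pi_j=1-\pi_0$, we have
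$$
\bar\pi\le J/H,\qquad n\lambda\le N/H,\qquad n\bar\pi\log n=o(N^2).\tag{10}
$$
Setting the other input blocks to zero keeps a network in its model. Hence every member of an admissible model that is not large has squared error at least $\lambda/H^8$.

**Step 2 (the remaining part of the design).** Let $\nu_0$ be the law of $(y,y,0,0)/p\in\mathcal X$, where $y$ is uniform on $\mathbb Z_p^{j_0}\times\{0\}^{d-j_0}$. It has $N$ atoms.

For $0\le j\le j_0$, let $B_j$ consist of the vectors supported on the first $j$ coordinates, and let $A_j$ consist of those supported on coordinates $j+1,\dots,j_0$. The products $G_a\phi_b$ with $(a,b)\in A_j\times B_j$ form an orthonormal basis of $L_2(\nu_0)$.

Every large model contains the networks of Lemma 1 for some pair $(A_j,B_j)$, padded with unused nodes. Indeed, take the largest $j\le j_0$ with $Hp^j\le m_2$. If $j=j_0$, then $H|A_j|=H\le m_3$. Otherwise $p^j>m_2/H^2$, and
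$$
H|A_j|=HN/p^j<H^3N/m_2\le m_3.
$$

**Step 3 (the empirical risk).** We compare the risk attainable by a large model with that attainable near $f^o$, in the spirit of Chatterjee (2014).

Label each observation by its component in (8). Let $n_x$ be the number of observations with label $0$ at the atom $x$. Since $N\le\sqrt n$, Chernoff's bound gives $n_x=(1+o_p(1))n/N$ uniformly in $x$.

Let $\bar\xi_x$ be the sum of the noises of these observations divided by $\sqrt{n_x}$. Conditionally on the inputs and labels, the $\bar\xi_x$ are independent $N(0,\sigma^2)$. In particular, $\sum_x\bar\xi_x^2=(1+o_p(1))\sigma^2N$.

Write $\sum'$ for the sum over observations with nonzero label. Applying (4) to their empirical distribution and using (10), we obtain
$$
\sup_{f\in\mathcal U}\Bigl|{\sum}'\xi_i(f-f^o)(X_i)\Bigr|=O_p\bigl(\sqrt{n\bar\pi\log n}\bigr)=o_p(N).
$$
Thus $\mathcal L(f):=\sum_i(Y_i-f(X_i))^2-\sum_i\xi_i^2$ satisfies, uniformly over all models,
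$$
\mathcal L(f)=\sum_x\bigl\{n_xf(x)^2-2\sqrt{n_x}\,\bar\xi_xf(x)\bigr\}
+{\sum}'(f-f^o)(X_i)^2+o_p(N).\tag{11}
$$

**Step 4 (large models fit the noise).** Fix $j\le j_0$. The variables
$$
Z_{ab}=N^{-1/2}\sum_x\bar\xi_xG_a(x)\phi_b(x),\qquad(a,b)\in A_j\times B_j,
$$
are independent $N(0,\sigma^2)$. Hence $\epsilon_{ab}=\operatorname{sign}Z_{ab}$ are independent uniform signs.

Let $g_j$ be the network of Lemma 1 on block $0$, with these signs and $\rho=\sigma N/\sqrt n\le\rho_0$. Then $\alpha=\sigma\sqrt{N/n}$. By (1) and the inequalities of Markov and Chebyshev, the following hold except with probability $O(1/\kappa)$:
$$
\|g_j/\alpha-\Psi_\epsilon\|_{\nu_0}^2\le\kappa^{-1},\qquad
g_j(0)^2\le\kappa\alpha^2,\qquad
\sum_x\bar\xi_x\Psi_\epsilon(x)=\sum_{a,b}|Z_{ab}|\ge0.79\,\sigma N.
$$
The last bound uses $\sqrt{2/\pi}>0.79$. There are $O(\log n)$ values of $j$, so these statements hold for all of them with probability tending to one.

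For $f=g_j$, the first sum in (11) is at most $(1-1.58+o_p(1))\sigma^2N$. At observations with nonzero label, $g_j$ equals $g_j(0)$. By (10) and $H\ge\kappa^4$, the second sum is
$$
O_p(n\bar\pi\kappa\alpha^2+nJ\lambda)=o_p(N).
$$
Consequently, with probability tending to one, every minimizer over every large model satisfies $\mathcal L(\hat f_{\mathbf m})\le-\sigma^2N/2$.

On the other hand, (11) and the Cauchy–Schwarz inequality give, uniformly in $f$,
$$
\mathcal L(f)\ge-(2+o_p(1))\,\sigma\sqrt{nN}\,\|f\|_{\nu_0}-o_p(N).
$$
All these minimizers therefore satisfy $\|\hat f_{\mathbf m}\|_{\nu_0}\ge(\sigma/5)\sqrt{N/n}$. Since $f^o$ vanishes on the support of $\nu_0$ and $\pi_0\ge1/2$, their squared error is at least $\sigma^2N/(50n)$.

Together with Step 1, this gives, simultaneously for all admissible widths,
$$
\|\hat f_{\mathbf m}-f^o\|_{L_2(P_X)}^2\ge\min\Bigl\{\frac\lambda{H^8},\ \frac{\sigma^2N}{50n}\Bigr\}\ge n^{-1/(1+2s)}H^{-O(1)}.
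$$
Choosing $\gamma$ sufficiently small proves (2). There are $J+1$ input blocks, each of dimension $O(d)$, which gives the stated bounds on $d_x$. ∎
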